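# How Much Privacy Can a Shuffler Buy for Per-User Histograms?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A per-user histogram query asks for a separate estimate of each user's counts, such as how often that user visited each of $d$ topics. The paper *Per-User Histograms In the Shuffle Model* (henceforth PUH) studies this query under a privacy notion that protects any change to a fraction $c$ of a user's counts. Its shuffler clusters the users on one noisy copy of their histograms and permutes a second copy inside each cluster. In its bound, the budget of the second copy shrinks by about the square root of the cluster size.

For an aggregate query, shuffling costs no accuracy, so such a factor is a pure gain. For a per-user query, shuffling changes whose data each user is matched with. Moreover, a server with no shuffler can also learn the clusters and use them to denoise the reports. A fair comparison with the local model must therefore hold the accuracy fixed.

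This leads to our question: *"At equal per-user accuracy, how much smaller can the privacy parameter be with a shuffler than without one?"* We determine the answer up to constants. For histograms of total count $s$ and a final guarantee $\epsilon\le 1$, the largest possible factor in a large population is of order

$$\alpha=\min\Big\{\sqrt d,\ \Big(\frac d\epsilon\Big)^{1/3},\ \frac1c,\ \sqrt{\frac{cs}{\epsilon}}\Big\}.\tag{1}$$

This factor does not grow with the number of users. For constant $\epsilon$, small $c$ and long user histories, it is $d^{1/3}$.

For the upper bound, we give a one-round local protocol with budget $O_\eta(\alpha\epsilon)$. On **every dataset**, it matches **every** symmetric shuffler or trusted curator with guarantee $\epsilon$, up to a factor $1+\eta$ in error and small additive terms (Theorems 1 and 2). For the lower bound, we give populations on which a shuffler that only reorders Laplace reports gains the factor $\Omega(\alpha)$ over all one-round local protocols (Theorem 3). A second round of interaction reduces the gain to a constant (Theorem 4). We know of no earlier result that determines this factor.

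## 2 Preliminary

**Notations.** All users have the same total count $s$. Their histograms lie in $X=\{x\in\mathbb N^d:\sum_j x[j]=s\}$, and $D(x,y)=\|x-y\|_1\le 2s$. Let $c\in(0,1]$ and $\Delta=cs$. Distances in $X$ are even, so we take $\Delta$ to be a positive even integer. Throughout, $0<\epsilon\le1$, and hence $\alpha\ge1$. Logarithms are natural. Constants written $C_\eta$ or $O_\eta(\cdot)$ depend only on $\eta$.

The first two definitions are those of PUH, stated for events.

**Definition 1 (hLDP).** *Histograms $x,x'\in X$ are $c$-neighboring if $D(x,x')\le\Delta$. A randomizer $M$ is $(\epsilon,c)$-hLDP, or has budget $\epsilon$, if $\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]$ for all such pairs and all events $S$.*

Any $x,x'\in X$ are joined by a chain of $\lceil D(x,x')/\Delta\rceil$ neighboring steps.

**Definition 2 (hDP).** *A mechanism $\mathcal A$ on datasets $\mathcal H=(H_1,\dots,H_n)\in X^n$ is $(\epsilon,\delta,c)$-hDP if $\Pr[\mathcal A(\mathcal H)\in S]\le e^\epsilon\Pr[\mathcal A(\mathcal H')\in S]+\delta$ for all events $S$, whenever $\mathcal H'$ replaces one histogram of $\mathcal H$ by a $c$-neighbor.*

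**Definition 3 (Per-User Error).** *Estimates lie in the convex hull of $X$. For a single-user estimator $M$, and for a mechanism $\mathcal A$ with output $\langle\hat H_1,\dots,\hat H_n\rangle$, let*

$$\mathrm{err}_M(x)=\mathbb E\,D(M(x),x),\qquad \mathrm{err}_{\mathcal A}(\mathcal H)=\frac1n\sum_{i=1}^n\mathbb E\,D(\hat H_i,H_i).$$

Dividing by $s$ gives the error for normalized histograms.

We may assume that estimates lie in $X$ itself. Given an estimate $y$, add one uniform number from $[0,1)$ to all its partial sums, round them down, and take differences. The result lies in $X$, has mean $y$, and moves each coordinate to an adjacent integer. Its expected distance from any $x\in X$ is therefore $D(x,y)$.

A mechanism is *symmetric* if permuting its inputs permutes its outputs in distribution. This excludes mechanisms that have a particular user's answer built in. Randomly relabeling the users makes any mechanism symmetric, preserves its privacy, and averages its error over the relabelings.

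## 3 Proposed Scheme

**Problem Setting.** The benchmark is any symmetric $(\epsilon,\delta,c)$-hDP mechanism. It may use a data-dependent shuffler followed by post-processing, or a curator who sees the raw data. It may even be designed for the population at hand.

We compete with it using a *one-round local protocol*. Each user sends one hLDP message, under their own name, to an untrusted server. The randomizers may differ across users and may use public coins, but they cannot depend on other users' messages.

**Algorithm 1**

```
Input:  ε - benchmark privacy; η - accuracy slack; H_i - histogram of user i
Output: ⟨Ĥ_1, ..., Ĥ_n⟩
User i
1: If α = √(Δ/ε)
2:     W_i = noisy unary code of H_i
3: Else
4:     W_i = for each scale r, the cheaper of the two sketches of H_i
5:     If r_max < 2s, append V_i = H_i + Lap(1/(ΛB))^d to W_i
6: T_i = H_i + Lap(2Δ/ε)^d
7: Send (W_i, T_i) to the server
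Server
8: From T_1, ..., T_n, estimate the fraction π̂(x) of users holding each x
9: Ĥ_i = argmin over y ∈ X of  Σ_x π̂(x) · density(W_i | x) · D(x, y)
```

### 3.1 Protocol Description

A curator knows which histograms are common and can spend each user's budget on telling those apart. A local user has to report without this knowledge.

**Key Idea.** Every private estimator can be imitated by an exponential mechanism that only needs approximate distances from the user's histogram to the candidate answers. A distance near $r$ must be known to small relative error, except with probability $\exp(-C_\eta\epsilon r/\Delta)$. The user therefore sends one distance sketch for each scale $r$, and the server chooses the candidates afterwards.

**Protocol Details.** For $\eta\in(0,1]$, set

$$\theta=\frac\eta8,\qquad B=\frac{2\epsilon}{\theta^3\Delta},\qquad \tau=\frac{\theta}{200},\qquad \Lambda=4\Big\lceil\frac{400}{\tau^2}\Big\rceil .$$

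Let $r_0=1/(4B)$. Let $r_{\max}$ be the first term of $r_0,2r_0,4r_0,\dots$ that is at least $\min\{2s,d/B\}$. The terms before it are the *scales*. Every scale satisfies $1/4\le Br<d$.

A sketch of $x$ at scale $r$ consists of random functions $f_1,\dots,f_m:X\to[-1,1]$, drawn independently of $x$, together with the values $f_l(x)+\mathrm{Lap}(\sigma)$. All sketches and noise variables are independent. We use two kinds of sketch.

- *Parity sketch.* Take $m=\Lambda Br$ and $\sigma=1$. For each $l\in[m]$ and each bin $j$, draw a Poisson process $\Pi_{lj}$ of rate $1/r$ on $[0,s]$. Put $f_l(x)=(-1)^{\sum_j|\Pi_{lj}\cap[0,x[j]]|}$.
- *Smooth sketch.* Take $m=\Lambda d$, $\sigma=\sqrt{d/(Br)}$ and $h=r/m$. Split each bin's range into cells of width $h$. Cell $(j,a)$, for $a=0,1,\dots,\lfloor s/h\rfloor$, has *fill* $\min\{(x[j]/h-a)_+,1\}$. Assign the cells independently and uniformly to $m$ buckets. Put $f_l(x)=\cos(\pi\cdot\text{total fill of bucket }l)$.

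The unary code in Step 2 has entries $\mathbf 1\{x[j]\ge a\}$ for $j\in[d]$ and $a\in[s]$. Each entry receives Laplace noise of scale $\min\{\frac14\sqrt{\theta/B},\frac1{6B}\}$. The estimate in Step 8 is given in Lemma 7. We write $\mathcal R$ for the randomizer $H_i\mapsto W_i$.

**Illustrative Example.** Suppose a candidate $y$ is at distance $5r_0$ from the user's histogram, and $r_{\max}\ge 8r_0$. The sketch at scale $r$ measures how much of the interval $[r,2r]$ lies below this distance. The scales $r_0$, $2r_0$ and $4r_0$ return about $r_0$, $2r_0$ and $r_0$. Larger scales return exactly zero unless they fail. The sum recovers the distance apart from the first $r_0$.

**Design Choices.**

*Two kinds of sketch.* Consider the scale $r=t\Delta$, which corresponds to $t$ neighboring steps. The parity sketch uses few features, but one step can flip all of them. It costs $O_\eta(\epsilon t)$. The smooth sketch uses many features that move slowly, and costs $O_\eta(\sqrt{d\epsilon/t})$. The two costs meet at $t=(d/\epsilon)^{1/3}$, which explains the cube root in Eq. 1.

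*Doubling scales.* The cheaper cost decays geometrically on both sides of the meeting point. Summing over the scales therefore loses no logarithmic factor.

**Theorem 1 (Universal Randomizer).** *The randomizer $\mathcal R$ has budget at most $C_\eta\alpha\epsilon$. For every $(\epsilon,c)$-hLDP estimator $M$, there is a post-processing $K$ such that*

$$\mathrm{err}_{K\circ\mathcal R}(x)\le(1+\eta)\,\mathrm{err}_M(x)+\eta\Delta\qquad\text{for all }x\in X.$$

### 3.2 Privacy and Utility Analysis

Our main upper bound extends this comparison to mechanisms that see all the users.

**Theorem 2 (Per-User Amplification Cap).** *Algorithm 1 is a one-round local protocol with budget at most $C_\eta\alpha\epsilon$. Let $\mathcal A$ be any symmetric $(\epsilon,\delta,c)$-hDP mechanism with $\delta\le\epsilon^2/n$. For every dataset $\mathcal H\in X^n$,*

$$\mathrm{err}_{\mathrm{Alg.\,1}}(\mathcal H)\le(1+\eta)\,\mathrm{err}_{\mathcal A}(\mathcal H)+\eta\Delta+\frac{4sn\delta}{\epsilon}+\frac{\Gamma}{\sqrt n},\tag{2}$$

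*where $\Gamma$ depends only on $d,s,c,\epsilon$. If the server is given the unordered dataset in place of Step 8, the last term can be dropped.*

The term $\eta\Delta$ is a small fraction of one protected change. The next term vanishes under the usual convention $\delta=o(1/n)$. The last term pays for learning the population, which is an aggregate query. Thus more users help a shuffler learn the population, but they do not raise the cap $\alpha$.

The cap is attained.

**Theorem 3 (Matching Amplification).** *For every $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Suppose $\alpha\ge C_\beta$ and $\epsilon\ge C_\beta c$. Then there is a $\rho\ge\Delta/\beta$ such that, for all large $n$, some random dataset satisfies both statements below.*

1. *There is a symmetric protocol with expected error at most $\beta\rho$ that is $(\epsilon,0,c)$-hDP on all datasets. Each user sends two Laplace copies with total budget at most $\alpha\epsilon$. The shuffler outputs only a reordering of the second copies.*
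2. *Every one-round local protocol with budget at most $\alpha\epsilon/C_\beta$ has expected error at least $\rho/8$.*

*If statement 2 is restricted to the Laplace mechanism, the theorem holds with $\alpha$ replaced throughout by $\min\{\sqrt d,\sqrt{cs/\epsilon}\}$.*

Theorems 2 and 3 locate a threshold. A large multiple of $\alpha\epsilon$ brings the local model within a factor $1+\eta$ of any shuffler. A small enough multiple leaves it behind by any prescribed constant factor.

The two hypotheses exclude degenerate cases. If $\alpha=O(1)$, the cap is already a constant. If $\epsilon=O(c)$, then all pairs of histograms are $O(1)$-indistinguishable.

The last sentence of Theorem 3 shows that the Laplace mechanism is a misleading baseline. For constant $\epsilon$, a shuffler can gain $\sqrt d$ over it, but only $d^{1/3}$ over Algorithm 1.

**Theorem 4 (Two Rounds Replace the Shuffler).** *There is a two-round local protocol with budget at most $33\epsilon/\eta$ that satisfies Eq. 2 under the same hypotheses.*

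## 4 Discussion and Future Work

**Which copy is amplified.** PUH charges the clustering copy in full and amplifies the released copy. Theorem 3 does the reverse. The released copy is charged in full, and the whole gain comes from randomizing each user's cluster assignment. By Theorem 2, amplifying both copies cannot improve the order of the largest gain.

**Data-dependent guarantees.** The amplification bound of PUH depends on the dataset, whereas our benchmark satisfies Definition 2. The proof of Theorem 2 uses the privacy inequality only along chains of datasets that exchange two users' histograms. It says nothing about guarantees that fail on those chains.

**Efficiency.** Our results are information-theoretic. The constant $\Gamma$ and the running time of Step 9 can be exponential in $d$, and we have not optimized $C_\eta$. Efficient versions for populations with few clusters remain open. So does the optimal factor for $\epsilon>1$, or for losses such as top-$k$ error.

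**Prior work on universal optimality.** The closest results concern one release that must serve every prior. Ghosh et al. (2009) achieve this exactly for a single count. Brenner & Nissim (2010) rule it out for histograms and suggest looking for approximate versions. Theorem 1 is such a version for $c$-neighboring histograms and $\ell_1$ error.

## References

H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

M. Aumüller, C. J. Lebeda, and R. Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. In *CCS*, 2021.

H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. In *FOCS*, 2010.

A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In *EUROCRYPT*, 2019.

J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.

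Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In *SODA*, 2019.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

N. Fernandes, A. McIver, C. Palamidessi, and M. Ding. Universal optimality and robust utility bounds for metric differential privacy. In *CSF*, 2022.

A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

M. Gupte and M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. In *PODS*, 2010.

M. Kim, J. Park, and S. Jung. Enhancing differentially private mechanisms via empirical Bayes. arXiv:2606.21107, 2026.

E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. In *STOC*, 1998.

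F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

PUH. *Per-User Histograms In the Shuffle Model.* Manuscript.

H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In *Second Berkeley Symposium*, 1951.

S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

Z. Zhang. Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562, 2026.

## A Related Work

Amplification by shuffling originates in Erlingsson et al. (2019) and Cheu et al. (2019). Sharper analyses include Feldman et al. (2021) and Takagi & Liew (2026). These works measure the privacy of an unordered collection of reports. PUH introduced the per-user problem and the two-copy design that Theorem 3 follows.

Universal optimality was extended to minimax consumers by Gupte & Sundararajan (2010) and studied for metric privacy by Fernandes et al. (2022). Zhang (2026) determines how much value of information a universal release loses under ordinary local privacy, at a fixed budget and over all decision problems. We instead fix the loss and determine the extra budget needed.

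Several of our tools are borrowed. The decoder is the exponential mechanism of McSherry & Talwar (2007). Its distance-based form is known to be nearly instance-optimal (Asi & Duchi, 2020). Random parities at doubling scales come from Kushilevitz et al. (1998). Aumüller et al. (2021) combine unary codes, hashing and noise to recover the entries of a sparse vector. Steps 8 and 9 apply the compound decision method of Robbins (1951), and Kim et al. (2026) use empirical Bayes to denoise private releases. The lower bound follows the Fano approach to local privacy of Duchi et al. (2013). The new steps are the $(1+\eta)$ simulation from noisy distances, the cost analysis across scales, and the matching construction.

## B Proof of Theorem 1

For $Z\sim\mathrm{Lap}(\sigma)$ and $\lambda^2\sigma^2\le1/2$, we have $\mathbb Ee^{\lambda Z}=(1-\lambda^2\sigma^2)^{-1}\le e^{2\lambda^2\sigma^2}$. For independent copies $Z_l$, coefficients $|a_l|\le1$ and $0<z\le\sigma$, the Chernoff bound gives

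$$\Pr\Big[\Big|\sum_{l\le m}a_lZ_l\Big|>zm\Big]\le2e^{-mz^2/(8\sigma^2)}.\tag{3}$$

Say that a randomizer has *accurate scores* if a function $F:X\to\mathbb R$ can be computed from its report with the following property. For each input $x$, there is a random offset $O$ such that, for every $y\in X$,

$$\xi_y:=\big(|F(y)-O-D(x,y)|-\theta D(x,y)\big)_+\quad\text{satisfies}\quad\mathbb Ee^{B\xi_y}\le2.\tag{4}$$

The server does not need to know $O$.

Put $b=2\epsilon/\Delta$ and $\gamma=3\epsilon$. Call an estimator $M$ from $X_0\subseteq X$ to $X$ *regular* if

$$M(y|x)\le e^{\gamma+bD(x,x')}M(y|x')\qquad\text{for all }x,x'\in X_0,\ y\in X.$$

Every $(\epsilon,c)$-hLDP estimator is regular, by chaining neighbors. Theorem 1 therefore follows from the next two lemmas.

**Lemma 5.** *Let $M$ be regular on $X_0$, and let a randomizer have accurate scores. Then some post-processing of its report has error at most $(1+\eta)\mathrm{err}_M(x)+\eta\Delta$ at every $x\in X_0$.*

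*Proof.* Let $\kappa=b/\theta=\theta^2B$ and $w_y=\max_{x'\in X_0}M(y|x')e^{-bD(x',y)}$. The decoder outputs $y$ with probability

$$P(y)\propto w_y\,e^{-\kappa F(y)}.\tag{5}$$

Fix $x\in X_0$ and let $\mu=\mathrm{err}_M(x)$. The definition of $w_y$, regularity and the triangle inequality give

$$M(y|x)e^{-bD(x,y)}\le w_y\le M(y|x)e^{\gamma+bD(x,y)}.$$

Replacing $F$ by $F-O$ does not change $P$. After this replacement, the weight of $y$ in Eq. 5 is at most

$$M(y|x)\exp\big(\gamma-\kappa(1-2\theta)D(x,y)+\kappa\xi_y\big).$$

Write $\bar\xi=\sum_yM(y|x)\xi_y$. By Jensen's inequality, the total weight is at least

$$\sum_yM(y|x)\,e^{-\kappa(1+2\theta)D(x,y)-\kappa\xi_y}\ge e^{-\kappa(1+2\theta)\mu-\kappa\bar\xi}.$$

Convexity and Eq. 4 give $\mathbb Ee^{\kappa\xi_y+\kappa\bar\xi}\le\max_{y'}\mathbb Ee^{2\kappa\xi_{y'}}\le2^{2\kappa/B}\le e^{2\theta^2}$. Hence

$$\mathbb E[P(y)]\;e^{\kappa(1-2\theta)D(x,y)}\le M(y|x)\,e^{\gamma+\kappa(1+2\theta)\mu+2\theta^2}.\tag{6}$$

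Let $\mu'=\sum_y\mathbb E[P(y)]D(x,y)$ be the decoder's error. Recall that $\theta\le1/8$.

*Case 1: $\gamma+\kappa\mu\le\theta$.* Eq. 6 gives $\mathbb E[P(y)]\le e^{2\theta}M(y|x)$ for every $y$. So $\mu'\le(1+8\theta)\mu$.

*Case 2: $\gamma+\kappa\mu>\theta$.* Sum Eq. 6 over $y$ and apply Jensen's inequality on the left. Since $2\theta^2\le2\theta(\gamma+\kappa\mu)$, we get

$$\kappa(1-2\theta)\mu'\le(1+2\theta)\gamma+\kappa(1+4\theta)\mu.$$

Thus $\mu'\le(1+8\theta)\mu+2\gamma/\kappa=(1+\eta)\mu+3\theta\Delta$. □

**Lemma 6.** *$\mathcal R$ has accurate scores and budget $O_\eta(\alpha\epsilon)$.*

*Proof.* Fix $x,y\in X$ and write $D=D(x,y)$. Parts (a)–(c) treat the sketches, and part (d) treats the unary code.

*(a) One scale.* Let $Z_l$ be the noise in the sketch at scale $r$. The server can compute

$$\hat q_r=\frac1m\sum_{l}f_l(y)\big(f_l(x)+Z_l\big).$$

Say that scale $r$ *fails* if $|\hat q_r-e^{-2D/r}|>\tau$. We claim that, for both sketches,

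$$\Pr[r\text{ fails}]\le4e^{-\Lambda\tau^2Br/72}\le e^{-13Br}.\tag{7}$$

The second inequality follows from $\Lambda\tau^2\ge1600$ and $Br\ge1/4$.

Both sketches have $\sigma\ge1$ and $m/\sigma^2=\Lambda Br$. By Eq. 3, the noise contributes more than $\tau/3$ to $\hat q_r$ with probability at most $2e^{-\Lambda\tau^2Br/72}$. It remains to show that $Q=\frac1m\sum_lf_l(x)f_l(y)$ is within $2\tau/3$ of $e^{-2D/r}$, except with probability $2e^{-m\tau^2/36}$.

For the parity sketch, the terms of $Q$ are independent copies of $(-1)^{\mathrm{Poisson}(D/r)}$. Their mean is $e^{-2D/r}$, so Hoeffding's inequality suffices.

For the smooth sketch, round all fills down. Each of $x,y$ has at most $d$ partly filled cells, so this changes $Q$ by at most $4d/m=4/\Lambda$. Let $\ell$ be the number of cells whose rounded fills differ between $x$ and $y$. Then $|\ell-D/h|\le d$.

Place these $\ell$ cells into their buckets one at a time. Let $S_i$ be the number of buckets with even load minus the number with odd load after $i$ placements. The rounded value of $Q$ is $S_\ell/m$. We have $S_0=m$, $|S_i-S_{i-1}|=2$, and $\mathbb E[S_i\mid\text{past}]=(1-2/m)S_{i-1}$.

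So $(1-2/m)^{\ell-i}S_i$ is a martingale. Its increments lie in intervals whose squared lengths sum to at most $16\sum_{i\ge0}(1-2/m)^{2i}\le8m$. By the Azuma–Hoeffding inequality, $S_\ell/m$ is within $\tau/3$ of $(1-2/m)^\ell$, except with probability $2e^{-m\tau^2/36}$. Finally,

$$|(1-2/m)^\ell-e^{-2\ell/m}|\le\frac1m,\qquad|e^{-2\ell/m}-e^{-2D/r}|\le\frac{2d}m.$$

The deterministic errors total at most $7/\Lambda\le\tau/3$. This proves Eq. 7.

*(b) Combining the scales.* Put $D_r=\min\{(D-r)_+,r\}$. Then

$$D=\min\{D,r_0\}+\sum_{\text{scales }r}D_r+(D-r_{\max})_+ .$$

Let $\psi_r(q)=-\frac r2\log q'-r$, where $q'$ is $q$ clipped to $[e^{-4},e^{-2}]$. This function takes values in $[0,r]$, is $28r$-Lipschitz, and satisfies $\psi_r(e^{-2D/r})=D_r$. Take $O=0$ and

$$F(y)=\sum_r\psi_r(\hat q_r)+\big(\|V-y\|_1-r_{\max}\big)_+ ,$$

where $V$ is the copy from Step 5. If $r_{\max}\ge2s$, omit the last term; in that case $(D-r_{\max})_+=0$.

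A failed scale contributes error at most $r$. Any other scale contributes at most $28\tau r$. It contributes nothing if $r\ge2D$, because then $\hat q_r\ge e^{-1}-\tau\ge e^{-2}$. The scales below $2D$ sum to at most $4D$. So the scales that do not fail contribute at most $112\tau D$ in total.

Let $N=\|V-x\|_1$. The last term of $F$ has error at most $N$. If $N\le\tau r_{\max}$, this error is zero when $D\le r_{\max}/2$, and at most $2\tau D$ otherwise. Since $114\tau\le\theta$,

$$\xi_y\le r_0+\sum_r r\,\mathbf 1\{r\text{ fails}\}+N\,\mathbf 1\{N>\tau r_{\max}\}.$$

When $V$ is sent, we have $Br_{\max}\ge d$ and $\mathbb Ee^{\Lambda BN/2}=2^d$. Therefore

$$\mathbb E\big[e^{BN};\,N>\tau r_{\max}\big]\le2^de^{-(\Lambda/2-1)\tau d}\le0.1 .$$

Independence and Eq. 7 now give

$$\mathbb Ee^{B\xi_y}\le e^{1/4}\cdot1.1\cdot\prod_{j\ge0}\big(1+e^{-3\cdot2^j}\big)<2 .$$

*(c) Budget.* Put $\bar\epsilon=B\Delta=O_\eta(\epsilon)$ and $z=Br$. The parity features have $\ell_1$ sensitivity at most $2m$, so that sketch costs $2\Lambda z$. One neighboring step changes the fills by at most $\Delta/h$ in $\ell_1$. So the smooth sketch costs $\pi\Delta/(h\sigma)=\pi\Lambda\bar\epsilon\sqrt{d/z}$. The copy $V$ costs $\Lambda\bar\epsilon$.

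The total is $O_\eta(\bar\epsilon+\Sigma)$, where

$$\Sigma=\sum_{z\in\{1/4,\,1/2,\,1,\dots\},\ z<2sB}\min\Big\{z,\ \bar\epsilon\sqrt{d/z}\Big\}.$$

Using only the second entry gives $\Sigma\le7\bar\epsilon\sqrt d$. Using only the first gives $\Sigma\le4sB=4\bar\epsilon/c$. Splitting the sum at $z=(\bar\epsilon^2d)^{1/3}$ gives $\Sigma\le6(\bar\epsilon^2d)^{1/3}$. These three bounds correspond to the first three terms of Eq. 1.

*(d) Unary code.* Let $u(\cdot)$ be the unary code. Let $\tilde u$ be the noisy version of $u(x)$, with noise scale $\sigma$. The code preserves $\ell_1$ distances, so the budget is $\Delta/\sigma=O_\eta(\sqrt{\epsilon\Delta})$. This corresponds to the fourth term of Eq. 1.

Take $F(y)=\langle u(y),\mathbf 1-2\tilde u\rangle$ and $O=F(x)$. Then $F(y)-O=D+N'$, where $N'$ is twice a sum of $D$ independent $\mathrm{Lap}(\sigma)$ variables. By the choice of $\sigma$,

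$$\mathbb Ee^{\pm2BN'}\le e^{32B^2\sigma^2D}\le e^{2B\theta D}.$$

Hence $\mathbb Ee^{2B\xi_y}\le3$, and so $\mathbb Ee^{B\xi_y}\le\sqrt3<2$. □

## C Proof of Theorem 2

Let $\pi_{\mathcal H}(x)$ be the fraction of users holding $x$. Step 8 uses the standard deconvolution identity for Laplace noise.

**Lemma 7.** *From the unordered copies $T_1,\dots,T_n$, one can compute $\hat\pi$ with $\mathbb E\|\hat\pi-\pi_{\mathcal H}\|_1\le\Gamma_0/\sqrt n$. Here $\Gamma_0$ depends only on $d,s,c,\epsilon$.*

*Proof.* Let $\sigma=2\Delta/\epsilon$. Fix a smooth $\phi$ supported in $(-1,1)$ with $\phi(0)=1$, and put $\Phi=\phi-\sigma^2\phi''$. The characteristic function of $Z\sim\mathrm{Lap}(\sigma)$ is $1/(1+\sigma^2\omega^2)$, so $\mathbb E\Phi(v+Z)=\phi(v)$. Thus

$$\hat\pi(x)=\frac1n\sum_i\prod_j\Phi\big(T_i[j]-x[j]\big)$$

is an unbiased estimate of $\pi_{\mathcal H}(x)$ and an average of independent bounded terms. Summing the standard deviations over the finite set $X$ proves the bound. □

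*Proof of Theorem 2.* The budget follows from Lemma 6, since $T_i$ adds only $\epsilon/2$.

*Reduction to one user.* Let $X_0$ be the support of $\pi_{\mathcal H}$. For $x\in X_0$, let $M(\cdot|x)$ be the law of $\mathcal A(\mathcal H)_i$ for a user with $H_i=x$. By symmetry, the choice of $i$ does not matter. Also,

$$\mathrm{err}_{\mathcal A}(\mathcal H)=\sum_x\pi_{\mathcal H}(x)\,\mathrm{err}_M(x).$$

Let $H_i=x$ and $H_j=x'$, and put $t=t(x,x')=\lceil D(x,x')/\Delta\rceil$. Exchanging these two histograms takes $2t$ neighboring steps. After the exchange, the $i$-th output has law $M(\cdot|x')$, again by symmetry. Chaining Definition 2 gives, for every $S\subseteq X$,

$$M(S|x')\le e^{2\epsilon t}M(S|x)+\delta\,\frac{e^{2\epsilon t}-1}{e^\epsilon-1}\le e^{2\epsilon t}\Big(M(S|x)+\frac\delta\epsilon\Big).\tag{8}$$

*Removing $\delta$.* Define

$$\tilde M(y|x)=\max_{x'\in X_0}e^{-2\epsilon t(x,x')}M(y|x')\ \ge\ M(y|x).$$

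Since $t$ is a metric, $\tilde M(y|x)\le e^{2\epsilon t(x,x')}\tilde M(y|x')$. By Eq. 8,

$$\sum_y\big(\tilde M(y|x)-M(y|x)\big)\le\sum_{x'\in X_0}\sum_y\big(e^{-2\epsilon t(x,x')}M(y|x')-M(y|x)\big)_+\le\frac{n\delta}\epsilon\le\epsilon .$$

Let $M'(\cdot|x)$ be $\tilde M(\cdot|x)$ normalized to a probability distribution. The normalizers lie in $[1,e^\epsilon]$, and $t\le1+D(x,x')/\Delta$. So $M'$ is regular on $X_0$. Moreover, $\mathrm{err}_{M'}(x)\le\mathrm{err}_M(x)+2sn\delta/\epsilon$.

By Lemmas 5 and 6, some decoder $K^*$ satisfies

$$\sum_x\pi_{\mathcal H}(x)\,\mathrm{err}_{K^*\circ\mathcal R}(x)\le(1+\eta)\,\mathrm{err}_{\mathcal A}(\mathcal H)+\eta\Delta+\frac{4sn\delta}\epsilon .$$

*Learning the decoder.* The decoder $\hat K$ of Step 9 minimizes $\sum_x\hat\pi(x)\,\mathrm{err}_{K\circ\mathcal R}(x)$ over all decoders $K$ with values in $X$. It depends only on the $T_i$, so it is independent of the $W_i$. All errors lie in $[0,2s]$. Therefore

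$$\sum_x\pi_{\mathcal H}(x)\big(\mathrm{err}_{\hat K\circ\mathcal R}(x)-\mathrm{err}_{K^*\circ\mathcal R}(x)\big)\le2s\,\|\hat\pi-\pi_{\mathcal H}\|_1 .\tag{9}$$

Taking expectations proves Eq. 2 with $\Gamma=2s\Gamma_0$. If the server is given $\pi_{\mathcal H}$, the right side of Eq. 9 is zero. □

## D Proof of Theorem 3

*Parameters.* Choose $L_0$ large in terms of $\beta$, and then $C_\beta$ large in terms of $L_0$. Set

$$t=\max\Big\{\alpha,\frac{L_0}\epsilon\Big\},\quad L=\epsilon t,\quad p=\Big\lceil\frac{\alpha^2L}{4L_0}\Big\rceil,\quad g=\Big\lfloor\frac{t\Delta}p\Big\rfloor,\quad\rho=gp,\quad k=\lfloor e^{L/100}\rfloor .$$

We have $L\ge L_0$. The hypotheses give $t\le1/c$ and $d\ge\alpha^2\ge4L_0$. Hence

$$L\le\frac{\alpha^2L}{4L_0}\le p\le\frac{\alpha^2L}{2L_0}.\tag{10}$$

By Eq. 1, $\alpha^2L=\max\{\epsilon\alpha^3,L_0\alpha^2\}\le L_0d$. So $p\le d/4+1$ and $2p+1\le d$. Eq. 1 also gives $\alpha^2L\le t\Delta$, so $p\le t\Delta$. It follows that $t\Delta/2\le\rho\le t\Delta\le s$. In particular, $\rho\ge L_0\Delta/2\ge\Delta/\beta$.

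*The population.* For $v\in\{\pm1\}^p$, define $x(v)\in X$ as follows. Bins $2l-1$ and $2l$ hold $(g,0)$ if $v[l]=1$, and $(0,g)$ otherwise. Bin $2p+1$ holds $s-\rho$, and all other bins are empty. Then

$$D(x(v),x(v'))=2g\,\mathrm{Ham}(v,v')\le2\rho,$$

where $\mathrm{Ham}$ is Hamming distance.

Draw centers $v_1,\dots,v_k$ independently and uniformly. Each user independently draws a uniform $J\in[k]$ and holds $x(v_J)$. Call the centers *separated* if all their pairwise Hamming distances are at least $p/4$. By Hoeffding's inequality, separation fails with probability at most $k^2e^{-p/8}\le e^{-L/10}$.

*Proof of statement 1.* User $i$ sends

$$W_i=H_i+\mathrm{Lap}(\sigma)^d,\qquad T_i=H_i+\mathrm{Lap}(2\Delta/\epsilon)^d,\qquad\text{where }\sigma=g\sqrt{p/(32L)} .$$

By Eq. 10, the first copy costs

$$\frac\Delta\sigma=\frac{\Delta\sqrt{32Lp}}{\rho}\le\frac{8\alpha\epsilon}{\sqrt{L_0}}\le\frac{\alpha\epsilon}2 .$$

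The total budget is therefore at most $\alpha\epsilon$. Define the score $S(W,v)=\sum_{l\le p}v[l]\,(W[2l-1]-W[2l])$. The shuffler does not know the centers, and proceeds in three steps.

1. It computes $\hat\pi$ from Lemma 7. It takes the $k$ sign vectors $v$ with the largest $\hat\pi(x(v))$, breaking ties lexicographically. It lists them in lexicographic order as $\hat v_1,\dots,\hat v_k$.
2. It independently assigns each user $i$ to a group $j$, with probability proportional to $\exp\big(\epsilon S(W_i,\hat v_j)/(4\Delta)\big)$.
3. It sorts the users by group, in random order within each group. It sorts the copies $T_i$ by their first coordinate. It gives the copy of rank $a$ to the user of rank $a$.

The server recomputes the $\hat v_j$. For the user who received the copy of rank $a$, it outputs $x(\hat v_{\lceil ak/n\rceil})$. This protocol is symmetric.

For privacy, change $H_i$ to a neighbor in an arbitrary dataset. Releasing all the $T$'s with their labels costs $\epsilon/2$. Given these copies, only the group of user $i$ depends on $H_i$. For each fixed value of the noise in $W_i$, every score moves by at most $\Delta$. So the group costs a further $\epsilon/2$. The shuffler's output is a post-processing of the $T$'s and the groups, and is therefore $(\epsilon,0,c)$-hDP.

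For utility, condition on separated centers. By Lemma 7 and the law of large numbers, two events hold with probability $1-o(1)$ as $n\to\infty$. The $\hat v_j$ are the true centers, and each center is held by $n/k+o(n)$ users. These events are independent of the noise in the $W_i$. Condition on them as well.

Without noise, a user's own center scores $\rho$ and every other center scores at most $\rho/2$. Apply Eq. 3 with $m=2p$ and $z=g/16\le\sigma$. Each score deviates by more than $\rho/8$ with probability at most $2e^{-L/32}$. If none does, the correct center leads by at least $\rho/4\ge t\Delta/8$. Each wrong group then has probability at most $e^{-L/32}$. So the number $E$ of wrongly grouped users has mean at most $3nke^{-L/32}$.

For each $j<k$, the rank boundary between groups $j$ and $j+1$ is within $E+o(n)$ of $jn/k$. The server therefore misreads the group of at most $(k-1)E+o(n)$ users. At most $kE+o(n)$ users receive a wrong estimate, and each has error at most $2\rho$. The expected error is at most

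$$2\rho\big(e^{-L/10}+3k^2e^{-L/32}+o(1)\big)\le2\rho\big(4e^{-L_0/100}+o(1)\big)\le\beta\rho .$$

*Proof of statement 2.* We first bound the information in one report.

**Lemma 8.** *Let $V$ be uniform on $\{\pm1\}^p$, and let $Y$ be an $(\epsilon',c)$-hLDP report of $x(V)$. Then*

$$I(V;Y)\le2\epsilon'+\frac{2\epsilon'^2t^2}p .$$

*For the Laplace mechanism, the first term can be dropped.*

*Proof.* Fix a value of $Y$, and let $\nu$ be the posterior of $V$. Put $f(v)=\log(2^p\nu(v))$. Then $I_0=\mathbb E_\nu f$ is the relative entropy of $\nu$ with respect to the uniform law. With $\lambda=2g\epsilon'/\Delta$, chaining neighbors gives

$$|f(v)-f(v')|\le\epsilon'+\lambda\,\mathrm{Ham}(v,v').$$

So $\tilde f(v)=\min_{v'}\{f(v')+\lambda\,\mathrm{Ham}(v,v')\}$ is $\lambda$-Lipschitz and satisfies $f-\epsilon'\le\tilde f\le f$.

Under the uniform law, $\mathbb E\tilde f\le\mathbb Ef\le0$. The bounded differences inequality then gives $\log\mathbb Ee^{2\tilde f}\le p\lambda^2/2$. By the variational formula for relative entropy,

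$$2(I_0-\epsilon')\le2\,\mathbb E_\nu\tilde f\le I_0+p\lambda^2/2 .$$

Thus $I_0\le2\epsilon'+p\lambda^2/2$. Since $gp\le t\Delta$, we have $p\lambda^2/2\le2\epsilon'^2t^2/p$. Averaging over $Y$ proves the bound. For the Laplace mechanism, $f$ is itself $\lambda$-Lipschitz, so $\tilde f=f$ and the term $2\epsilon'$ does not arise. □

Now let $\epsilon'\le\alpha\epsilon/C_\beta$. Using $\alpha\le t$ and Eq. 10, the bound of Lemma 8 is at most

$$\Big(\frac2{C_\beta}+\frac{8L_0}{C_\beta^2}\Big)L\le\frac{L}{1600}\le\frac{\log k}8 .$$

Fix a user with index $J$ and report $Y$, and condition on the public coins. Reveal the centers to the server. Given the centers, the other reports are independent of $(J,Y)$. Furthermore,

$$I(J;Y\mid v_1,\dots,v_k)\le I(J,v_1,\dots,v_k;Y)=I(v_J;Y)\le\tfrac18\log k,$$

because $v_J$ is uniform on the cube.

Let $\hat J$ index the histogram $x(v_j)$ nearest to the server's estimate. Fano's inequality gives

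$$\Pr[\hat J=J]\le\frac18+\frac{\log2}{\log k}\le\frac14 .$$

When the centers are separated, their histograms are at least $\rho/2$ apart. So $\hat J\ne J$ forces an error of at least $\rho/4$. The expected error is at least $(3/4-e^{-L/10})\rho/4\ge\rho/8$.

*The Laplace baseline.* Replace $\alpha$ by $\min\{\sqrt d,\sqrt{\Delta/\epsilon}\}$ and take $t=L_0/\epsilon$. The inequalities $t\le1/c$, $\alpha^2L\le L_0d$ and $\alpha^2L\le t\Delta$ still hold. We used $\alpha\le t$ only to bound the term $2\epsilon'$, which is now absent. The rest of the proof is unchanged. □

## E Proof of Theorem 4

*Proof.* Let $M'$ be the regular estimator built in Appendix C. The exact scores $F(y)=D(x,y)$ satisfy Eq. 4. With these scores, Eq. 5 defines an estimator $M^*$ on all of $X$. It is an exponential mechanism with budget $2\kappa\Delta=32\epsilon/\eta$. By Lemma 5,

$$\sum_x\pi_{\mathcal H}(x)\,\mathrm{err}_{M^*}(x)\le(1+\eta)\,\mathrm{err}_{\mathcal A}(\mathcal H)+\eta\Delta+\frac{4sn\delta}\epsilon .$$

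In the first round, the users send the copies $T_i$, at cost $\epsilon/2$. The estimators from $X$ to $X$ with budget $32\epsilon/\eta$ form a compact polytope. The server broadcasts one that minimizes $\sum_x\hat\pi(x)\,\mathrm{err}_M(x)$ over this polytope.

In the second round, each user applies this estimator and sends the result. As in Eq. 9, its error exceeds that of $M^*$ by at most $2s\|\hat\pi-\pi_{\mathcal H}\|_1$. Lemma 7 then gives Eq. 2, and the total budget is at most $33\epsilon/\eta$. □
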